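\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Primal-dual convergence of a matrix-free interior point continuous trajectory, up to and beyond affine scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix-free interior point augmented Lagrangian trajectory of Qian, Liao and Sun depends on a scaling power $\gamma$. For $\frac12\le\gamma<1$ they proved that its primal part converges, and that its multiplier converges under strict complementarity. We remove this condition, and we treat the powers $\gamma\ge1$, for which their potential function is infinite at boundary solutions. Both parts of the trajectory are shown to converge to optimal solutions (i) for $\frac12\le\gamma<1$ on every solvable problem. If an interior feasible point exists, the same holds (ii) for the affine scaling power $\gamma=1$ and every analytic objective; (iii) for $1\le\gamma<\frac32$ under strict complementarity and boundedness of the optimal set; and (iv) for every $\gamma\ge1$ under a second-order condition that all convex quadratic programs satisfy. In (ii)--(iv) the multiplier tends to a center of the dual optimal set, which is the analytic center when $\gamma=1$. The bounds $1$ and $\frac32$ are sharp, and an interior feasible point is necessary whenever $\gamma\ge1$.
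\end{abstract}

\section{Introduction}

This paper concerns the convex program
\begin{equation}\tag{P}\label{P}
\min\ f(x)\qquad{\rm s.t.}\quad Ax=b,\quad x_i\ge0,\ i\in S=\{1,\dots,s\},
\end{equation}
where $f:\R^n\to\R$ is convex and of class $C^2$, $A\in\R^{m\times n}$ has rank $m$, and an optimal solution exists. We write
\begin{gather*}
\R^n_{s+}=\{x\mid x_S\ge0\},\qquad \R^n_{s++}=\{x\mid x_S>0\},\\
\cP^+=\{x\in\R^n_{s+}\mid Ax=b\},\qquad \cP^{++}=\{x\in\R^n_{s++}\mid Ax=b\}.
\end{gather*}
The Lagrangian dual of \eqref{P} is
\begin{equation}\tag{D}\label{D}
\max_{y\in\R^m,\ z\in\R^s_+}\ \inf_x\ \big\{f(x)+y^\top(Ax-b)-z^\top x_S\big\}.
\end{equation}

To avoid the ill-conditioned projection matrices of interior point methods, Qian, Liao and Sun \cite{QLS} introduced the ordinary differential equation (ODE) system
\begin{equation}\label{ode}
\left\{
\begin{array}{ll}
\dot x=-U^2\big[\nabla f(x)+A^\top y+\sigma_1A^\top(Ax-b)\big], & x(t_0)=x^0\in\R^n_{s++},\\[1mm]
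\dot y=\sigma_2(Ax-b), & y(t_0)=y^0\in\R^m.
\end{array}\right.
\end{equation}
Here $\sigma_1,\sigma_2>0$, and $U$ is diagonal with $U_{ii}=x_i^\gamma$ for $i\in S$ and $U_{ii}=1$ otherwise. Along a solution we put
\[
r=Ax-b,\qquad z=\nabla f(x)+A^\top y+\sigma_1A^\top r .
\]
Their main result \cite[Theorem 4.3]{QLS} covers $\frac12\le\gamma<1$. It says that $x(t)$ converges to an optimal solution of maximal support, and that $(y(t),z(t)_S)$ converges to an optimal solution of \eqref{D} if a strictly complementary pair exists. This leaves open whether strict complementarity is needed. It also leaves out the power $\gamma=1$, which corresponds to Dikin's affine scaling \cite{Dikin}, and all larger powers.

Theorem \ref{main} below proves that both $x(t)$ and $(y(t),z(t)_S)$ converge to optimal solutions in each of the following cases.
\begin{center}
\begin{tabular}{lll}
\hline
 & Power & Additional hypotheses\\
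\hline
(a) & $\frac12\le\gamma<1$ & none\\
(b) & $\gamma=1$ & $\cP^{++}\ne\emptyset$, $f$ analytic\\
(c) & $1\le\gamma<\frac32$ & $\cP^{++}\ne\emptyset$, strict complementarity, bounded optimal set if $\gamma>1$\\
(d) & $\gamma\ge1$ & $\cP^{++}\ne\emptyset$, second-order condition (true for quadratic $f$)\\
\hline
\end{tabular}
\end{center}
Only case (c) uses strict complementarity. In cases (b)--(d) we also identify the dual limit, which does not depend on the initial point. Neither range in (a) and (c) can be extended upward.

Earlier work on dual limits and on affine scaling mostly concerns methods that maintain $Ax=b$. In \cite{AM}, Adler and Monteiro showed that the dual estimates of the affine scaling trajectory of a linear program tend to the centered dual solution. In \cite{IM}, Iusem and Monteiro obtained a centered limit for the averaged multipliers of Bregman proximal methods. First-order methods with a general scaling power were studied by Tseng, Bomze and Schachinger \cite{TBS}, and Hessian Riemannian gradient flows by Alvarez, Bolte and Brahic \cite{ABB}. In \cite{QL}, Qian and Liao proved that the feasible affine scaling trajectory converges when $f$ is analytic and the optimal set is bounded. The objective decreases along all these methods, whereas it need not decrease along \eqref{ode}, and $y$ in \eqref{ode} is an independent state variable. For saddle point methods, Orabona \cite{Orabona} recently proved that optimistic multiplicative weights converges on products of simplices without strict complementarity. That theorem is the closest analogue of case (a). It concerns the entropy, which corresponds to $\gamma=\frac12$, and rests on a local argument at the boundary, while our proof of (a) uses time averages.

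The main difficulty lies in the range $\gamma\ge1$. The proofs in \cite{QLS,Orabona} use the Bregman distance to a fixed solution, and for $\gamma\ge1$ this distance is infinite when the solution is on the boundary. We measure the distance to a moving interior point instead. Comparison with a path of finite length is an idea of Attouch and Cominetti \cite{AC}. What makes it work here is that the motion of a suitable path toward the boundary contributes a negative term to the derivative of the potential function. This term forces the multiplier to the center.

In the sequel $\|\cdot\|$ is the Euclidean norm. For an index set $J$, $x_J$ is the corresponding subvector and $A_J$ is the corresponding set of columns. Powers of vectors are taken componentwise. The letter $C$ denotes positive constants that may change from line to line, and $L^1$, $L^2$ refer to integrability in time.

Section 2 introduces reference paths and the new potential function, and proves boundedness and global existence. Section 3 shows that the primal cluster points are optimal. Section 4 constructs the reference paths and proves the main theorem. Section 5 contains examples, including those that establish sharpness. Section 6 discusses how the limit depends on the initial point, and Section 7 concludes.

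\section{Properties of the solution trajectory}

Two assumptions are in force in all that follows.

\begin{assumption}
The optimal set $\cX^*$ of \eqref{P} is nonempty. The optimal value is denoted by $f^*$.
\end{assumption}

\begin{assumption}
The function $f$ is convex and $C^2$ on $\R^n$, and ${\rm rank}\,A=m$.
\end{assumption}

The gradient of $f$ takes a single value $g^*$ on $\cX^*$ \cite{Mangasarian}. Define
\[
J=\{i\in S\mid x_i=0\ \text{for all }x\in\cX^*\},\quad B=\{1,\dots,n\}\setminus J,\quad
\cX^\circ=\{x\in\cX^*\mid x_{B\cap S}>0\}.
\]
By convexity $\cX^\circ$ is nonempty. It consists of the optimal solutions with the largest number of positive components in $x_S$. With $\zeta(y)=g^*+A^\top y$, the KKT conditions show that the optimal solutions of \eqref{D} are the pairs $(y,\zeta(y)_S)$ with $y$ in the nonempty polyhedron
\[
\cY^*=\{y\mid \zeta(y)_B=0,\ \zeta(y)_J\ge0\}.
\]
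Let
\[
N=\{i\in J\mid \zeta(y)_i>0\ \text{for some }y\in\cY^*\},\qquad T=J\setminus N,\qquad K=B\cup T .
\]
Some $y\in\cY^*$ has $\zeta(y)_N>0$, and a strictly complementary pair exists if and only if $T=\emptyset$. Let $\Pi$ be the orthogonal projector of $\R^m$ onto $\ker A_K^\top$. Since $\Pi A_K=0$ and $b$ is in the range of $A_K$,
\begin{equation}\label{proj}
\Pi(Ax-b)=\Pi A_Nx_N\quad(x\in\R^n),\qquad \Pi A_Nd_N=0\quad(d\in\ker A).
\end{equation}
We also have
\begin{equation}\label{dg}
d^\top g^*=d_N^\top\zeta(y)_N\qquad(d\in\ker A,\ y\in\cY^*).
\end{equation}

\begin{lemma}\label{basic}
{\rm(i)} There is $d^1\in\ker A$ with $d^1_N=0$, $d^1_T>0$ and $(d^1)^\top g^*=0$.

{\rm(ii)} For $x,x'$ in a bounded set, $\|\nabla f(x)-\nabla f(x')\|^2\le C(x-x')^\top(\nabla f(x)-\nabla f(x'))$.
\end{lemma}

\begin{proof}
(i) A point $x^*\in\cX^\circ$ solves the linear program $\min\{x^\top g^*\mid x\in\cP^+\}$, whose multiplier set is $\cY^*$. By the Goldman--Tucker theorem \cite{GT}, every solvable linear program has a strictly complementary pair. The primal member $\tilde x$ of such a pair has $\tilde x_T>0$ and $\tilde x_N=0$. Take $d^1=\tilde x-x^*$ and use \eqref{dg}.

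(ii) We have $\nabla f(x)-\nabla f(x')=M(x-x')$, where $M$ is the average of $\nabla^2f$ over the segment. Since $M\succeq0$, we have $M^2\preceq\|M\|M$.
\end{proof}

The next lemma is an averaging argument of the kind used for the virial theorem in mechanics.

\begin{lemma}\label{average}
Let $\xi,\eta$ be $C^1$ vector functions on $[t_0,\infty)$. Suppose that $\eta$ is bounded, $\dot\eta\in L^2$, $\xi=O(\sqrt t)$ and $\dot\xi-\eta\to0$. Then $\frac1t\int_{t_0}^t\|\eta\|^2\to0$.
\end{lemma}

\begin{proof}
Integrate $\|\eta\|^2=\frac d{dt}(\eta^\top\xi)-\eta^\top(\dot\xi-\eta)-\dot\eta^\top\xi$ over $[\bar t,t]$. The first two terms on the right contribute $o(t)$. By the Cauchy--Schwarz inequality, the third contributes at most $Ct\|\dot\eta\|_{L^2(\bar t,\infty)}$. Divide by $t$, let $t\to\infty$, and then let $\bar t\to\infty$.
\end{proof}

Put $p=2\gamma\ge1$, and $\beta=1/(p-1)$ when $p>1$. Define $w=w(x)$ by
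\[
w_i=\beta x_i^{1-p}\ \ (i\in S,\ p>1),\qquad w_i=-\ln x_i\ \ (i\in S,\ p=1),\qquad w_i=-x_i\ \ (i\notin S).
\]
The first equation of \eqref{ode} then reads
\begin{equation}\label{wdot}
\dot w=z .
\end{equation}

\begin{lemma}\label{exist}
For every $\gamma\ge\frac12$, system \eqref{ode} has a unique maximal solution in $\R^n_{s++}\times\R^m$, defined on an interval $[t_0,t_{\max})$. If this solution is bounded, then $t_{\max}=\infty$.
\end{lemma}

\begin{proof}
The vector field is locally Lipschitz. If the solution is bounded and $t_{\max}<\infty$, then $w$ is bounded by \eqref{wdot}. The solution then stays in a compact subset of $\R^n_{s++}\times\R^m$, which contradicts maximality.
\end{proof}

The Bregman distances associated with \eqref{ode} are
\[
D_i(a,x_i)=\int_a^{x_i}(\lambda-a)\lambda^{-p}\,d\lambda\quad(i\in S),\qquad D_i(a,x_i)=\tfrac12(x_i-a)^2\quad(i\notin S).
\]
We use the following results of \cite{QLS}, restated in this notation.

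\begin{theorem}[{\cite[Theorems 2.8, 2.9, 4.3(a),(b) and equation (15)]{QLS}}]\label{known}
Let $\frac12\le\gamma<1$. The solution of \eqref{ode} is global and bounded, $x(t)$ converges to a point of $\cX^\circ$, and $\|y(t)-y^*\|$ converges for every $y^*\in\cY^*$. For $x^*\in\cX^*$ and $y^*\in\cY^*$, the nonnegative function $V_1=\sum_iD_i(x_i^*,x_i)+\frac1{2\sigma_2}\|y-y^*\|^2$ satisfies
\begin{equation}\label{V1}
\dot V_1=-(x-x^*)^\top(\nabla f(x)-g^*)-\zeta(y^*)_N^\top x_N-\sigma_1\|r\|^2 .
\end{equation}
\end{theorem}

For the rest of this section, let $\gamma\ge1$ and $\cP^{++}\ne\emptyset$. Thus $p\ge2$, $0<\beta\le1$, and $D_i(0,x_i)=+\infty$ for $i\in S$. Subtracting an optimal solution from a point of $\cP^{++}$ gives a vector
\[
d^0\in\ker A\quad\text{with}\quad d^0_J>0 .
\]

\begin{lemma}\label{center}
The function $\sum_{i\in N}\ln\zeta(y)_i$ (if $p=2$), or $\sum_{i\in N}\zeta(y)_i^{1-\beta}$ (if $p>2$), has a unique maximizer $y^c$ on $\cY^*$. It is the only $y\in\cY^*$ with
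\begin{equation}\label{centercond}
\zeta(y)_N>0,\qquad \Pi A_N\,\zeta(y)_N^{-\beta}=0 .
\end{equation}
With $z^c=\zeta(y^c)$, there is $d^c\in\ker A$ such that $d^c_N=((p-1)z^c_N)^{-\beta}$.
\end{lemma}

\begin{proof}
By \eqref{dg} with $d=d^0$, the vector $\zeta(y)$ is bounded on $\cY^*$. As $A^\top$ is injective, $\cY^*$ is compact and $y\mapsto\zeta(y)_N$ is injective on it. Each summand is strictly concave in $\zeta(y)_i$ and has infinite slope at $0$. So the maximizer exists, is unique, and has $\zeta(y)_N>0$. At any point of $\cY^*$ with $\zeta(y)_N>0$ the feasible directions form $\ker A_K^\top$. Hence \eqref{centercond} is necessary and sufficient for optimality. Its second part says that $A_N(z^c_N)^{-\beta}$ is in the range of $A_K$, which gives $d^c$.
\end{proof}

We call $y^c$ the \emph{$\gamma$-center} of $\cY^*$. For $\gamma=1$ it is the analytic center. For $q>0$ put
\[
\psi(q)=\int_1^q(\lambda-1)\lambda^{-p}d\lambda,\qquad
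\varphi(q)=\int_1^q(\lambda^p-1)\lambda^{-p}d\lambda=q-1+\beta(q^{1-p}-1),
\]
so that $D_i(a,aq)=a^{2-p}\psi(q)$ for $i\in S$ and $a>0$.

\begin{lemma}\label{scalar}
{\rm(i)} For all $q>0$,
\[
0\le\psi(q)\le\varphi(q),\qquad |q-1|\le C(1+\varphi(q)),\qquad q^{1-p}\le C(1+\psi(q)).
\]

{\rm(ii)} On each compact subset of $(0,\infty)$, $|q-1|+|q^{1-p}-1|\le C\sqrt{\psi(q)}$.

{\rm(iii)} If $\psi(q)\to0$, then $q\to1$. If $p=2$, the sublevel sets of $\psi$ are compact in $(0,\infty)$.
\end{lemma}

\begin{proof}
The numbers $\lambda-1$ and $\lambda^p-1$ have the same sign, and $|\lambda-1|\le|\lambda^p-1|$. This gives $0\le\psi\le\varphi$. The rest of (i) follows from $\varphi(q)\sim q$ as $q\to\infty$ and $\psi(q)\sim\beta q^{1-p}$ as $q\to0$. For (ii) and (iii), note that $\psi$ decreases strictly on $(0,1]$, increases strictly on $[1,\infty)$, and has $\psi''(1)=1$. If $p=2$, then $\psi(q)=\ln q+1/q-1$.
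\end{proof}

We can now describe the moving point with which the trajectory will be compared.

\begin{definition}
A \emph{reference path} consists of $C^1$ maps $v:[t_1,\infty)\to\ker A$, $\check v:[t_1,\infty)\to\R^n$ and $\hat y:[t_1,\infty)\to\R^m$, where $t_1\ge1$ and $v_J>0$, with the following properties.
\begin{itemize}
\item[(R1)] $v\to0$, $\check v\to0$, $\hat y\to y^c$, $\dot v\in L^1$, $\dot{\hat y}\in L^1$, and $v-\check v\in L^2$.
\item[(R2)] The vector $\hat z=\nabla f(x^*+\check v)+A^\top\hat y$ is the same for all $x^*\in\cX^\circ$, and $\hat z_B=0$.
\item[(R3)] There are $c,\delta>0$ such that, for $i\in J$ and $\hat w_i=\beta v_i^{1-p}$,
\[
-t\dot v_i/v_i\ge c,\qquad v_i(\hat z_i-\dot{\hat w}_i)=O(t^{-1-\delta}).
\]
\item[(R4)] $v_i^{-p}=O(t)$ for $i\in T$, and $t^\beta v_N\to d^c_N$.
\end{itemize}
\end{definition}

Given a reference path and $x^*\in\cX^\circ$, put $\hat x=x^*+v$ and $\check x=x^*+\check v$. For large $t$ we have $\hat x\in\cP^{++}$, and we define the potential function
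\begin{equation}\label{V}
V=\sum_{i=1}^nD_i(\hat x_i,x_i)+\frac1{2\sigma_2}\|y-\hat y\|^2 .
\end{equation}
We abbreviate $D_i=D_i(\hat x_i,x_i)$, $D_J=\sum_{i\in J}D_i$, and $q_i=x_i/v_i$ for $i\in J$. Observe that $D_J$ does not depend on $x^*$. We also write
\[
D_f(x,x')=f(x)-f(x')-\nabla f(x')^\top(x-x')\ge0 .
\]

\begin{lemma}\label{potential}
Fix a reference path and $x^*\in\cX^\circ$. There is $t_2$ with the following property. Along any solution of \eqref{ode} defined on $[t_3,t_{\max})$ with $t_3\ge t_2$, the function $V$ is bounded and has a limit as $t\to t_{\max}$, and
\[
Q=D_f(x,\check x)+\sigma_1\|r\|^2+\frac c{2t}D_J
\]
is integrable on $[t_3,t_{\max})$.
\end{lemma}

\begin{proof}
Take $t_2$ so large that, for $t\ge t_2$, we have $v_i\le1$ for $i\in J$ and $\hat x_i\ge x_i^*/2$ for $i\in B\cap S$. Differentiation gives
\[
\dot D_i=\dot v_i\,(w_i(x)-w_i(\hat x))-(x_i-\hat x_i)z_i .
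\]
Moreover $A(x-\hat x)=r$ and $z=\hat z+\nabla f(x)-\nabla f(\check x)+A^\top(y-\hat y)+\sigma_1A^\top r$. The terms $(y-\hat y)^\top r$ cancel, and we obtain
\begin{equation}\label{Vdot}
\dot V=\sum_{i=1}^n\Delta_i-(x-\hat x)^\top(\nabla f(x)-\nabla f(\check x))-\sigma_1\|r\|^2-\frac1{\sigma_2}(y-\hat y)^\top\dot{\hat y},
\end{equation}
where $\Delta_i=\dot v_i(w_i(x)-w_i(\hat x))-(x_i-\hat x_i)\hat z_i$.

The last term of \eqref{Vdot} is at most $C\|\dot{\hat y}\|(1+V)$. By the three-point identity, the second term equals
\[
D_f(\hat x,\check x)-D_f(x,\check x)-D_f(\hat x,x)\le C\|v-\check v\|^2-D_f(x,\check x).
\]
For $i\in B$ we have $\hat z_i=0$, so $\Delta_i\le C|\dot v_i|(1+V)$. This uses Lemma \ref{scalar}(i) when $i\in S$. For $i\in J$, the relation $\dot{\hat w}_i=-v_i^{-p}\dot v_i$, property (R3) and Lemma \ref{scalar}(i) give
\begin{align*}
\Delta_i&=\dot v_iv_i^{1-p}\varphi(q_i)-(q_i-1)\,v_i(\hat z_i-\dot{\hat w}_i)\\
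&\le-\frac ct\,v_i^{2-p}\varphi(q_i)+Ct^{-1-\delta}(1+\varphi(q_i)).
\end{align*}
Since $v_i^{2-p}\ge1$ and $\varphi\ge\psi$, after enlarging $t_2$ we get $\Delta_i\le-\frac c{2t}D_i+Ct^{-1-\delta}$. None of the constants depends on the solution.

By (R1), it follows that $\dot V\le\mu(t)(1+V)-Q$ for some nonnegative $\mu\in L^1(t_2,\infty)$. The positive function $(1+V)\exp(-\int_{t_2}^t\mu)$ therefore has derivative at most $-Q\exp(-\|\mu\|_{L^1})$. All the assertions follow.
\end{proof}

For $\gamma>1$ the distance $D_i$ stays bounded as $x_i\to\infty$, so $V$ alone does not bound $x$. We use the condition
\begin{equation}\label{rec}
\gamma=1,\quad\text{or}\quad d^\top\nabla f\equiv0\ \text{ for every recession direction $d$ of $\cX^*$}.
\end{equation}
It holds in particular when $\cX^*$ is bounded. System \eqref{ode} is autonomous. Whenever a reference path is in use, we therefore fix one $x^*\in\cX^\circ$ and translate time so that $t_0=t_2$.

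\begin{theorem}\label{bounded}
Let $\gamma\ge1$ and $\cP^{++}\ne\emptyset$. Suppose that a reference path exists and that \eqref{rec} holds. Then the solution of \eqref{ode} is bounded, $t_{\max}=\infty$, and $w_B$ is bounded.
\end{theorem}

\begin{proof}
Since $V$ is bounded, so are $y$ and the $x_i$ with $i\notin S$. By Lemma \ref{scalar}(i), so is $w_B$. If $p=2$, then $x_S$ is bounded by Lemma \ref{scalar}(iii).

Let $p>2$. As in \cite{QLS},
\[
\frac d{dt}\Big[f(x)+y^\top r+\frac{\sigma_1}2\|r\|^2\Big]=-\|Uz\|^2+\sigma_2\|r\|^2 .
\]
The bracket is bounded above because $\|r\|^2$ is integrable. On $\R^n_{s+}$, convexity gives $f(x)\ge f^*-(y^c)^\top r$. Hence $r$ is bounded and $f(x)$ is bounded above.

Suppose that $\|x(t_j)\|\to\infty$ and $x(t_j)/\|x(t_j)\|\to d$ along some sequence. Then $Ad=0$, $d_S\ge0$, $d_i=0$ for $i\notin S$, and $d\ne0$. For $\lambda\ge0$, convexity gives
\[
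f(x^*+\lambda d)=\lim_jf\Big(x^*+\lambda\frac{x(t_j)-x^*}{\|x(t_j)\|}\Big)\le f^* .
\]
So $d$ is a recession direction of $\cX^*$. By \eqref{wdot} and \eqref{rec}, $d^\top w$ is constant, and this constant is positive. But $w_i(t_j)\to0$ whenever $d_i>0$, a contradiction. Thus $x$ is bounded, and Lemma \ref{exist} gives $t_{\max}=\infty$.
\end{proof}

\section{Optimality of the primal cluster points}

\begin{theorem}\label{cluster}
Under the hypotheses of Theorem \ref{bounded}, the ratios $q_i$, $i\in J$, stay in a compact subset of $(0,\infty)$, and every cluster point of $x(t)$ belongs to $\cX^\circ$. In particular, $r\to0$ and $\nabla f(x)\to g^*$.
\end{theorem}

\begin{proof}
For $i\in J$, the quantity $\psi(q_i)=v_i^{p-2}D_i$ is bounded, and it tends to $0$ if $p>2$. Lemma \ref{scalar}(iii) gives the first assertion. Consequently $x_J\to0$.

Let $G(t)=D_f(x(t),x^*)+\sigma_1\|r(t)\|^2\ge0$. As $x$ and $\dot x$ are bounded, $G$ is Lipschitz. As $\check x\to x^*$ and $Q\in L^1$, we have $\int_t^{t+1}G\to0$. Hence $G\to0$. A cluster point $\bar x$ therefore satisfies $A\bar x=b$, $\bar x_S\ge0$, $\bar x_J=0$ and
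\[
f(\bar x)=f^*+(\bar x-x^*)^\top g^*=f^*,
\]
where the last equality is \eqref{dg}. Finally, $\bar x_{B\cap S}>0$ because $w_B$ is bounded.
\end{proof}

\section{Convergence of the solution trajectory}

We first show that a reference path forces convergence. Two lemmas then construct such paths without strict complementarity, and the main theorem closes the section.

\begin{theorem}\label{compare}
Under the hypotheses of Theorem \ref{bounded}, $x(t)$ converges to a point of $\cX^\circ$, $y(t)\to y^c$, $z(t)\to z^c$, and $t^\beta x(t)_N\to d^c_N$.
\end{theorem}

\begin{proof}
Put $\eta=y-y^c$, $\xi_B=w_B$ and $\xi_J=w_J-\hat w_J$. By (R4), $1/v_i=O(t)$ for $i\in J$, so (R3) gives $\hat z_J-\dot{\hat w}_J\to0$. Since $\hat z\to z^c$ and $\hat z_B=0$, Theorem \ref{cluster} yields
\begin{equation}\label{xidot}
\dot\xi=A^\top\eta+o(1).
\end{equation}
By Theorem \ref{cluster} and Lemma \ref{scalar}(ii),
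\begin{equation}\label{sizes}
|\xi_i|\le Cv_i^{-p/2}\sqrt{D_i},\qquad |x_i-v_i|\le Cv_i^{p/2}\sqrt{D_i}\qquad(i\in J).
\end{equation}

\emph{Step 1: the component of $\eta$ normal to $\cY^*$.} By \eqref{sizes}, (R4) and the boundedness of $w_B$ and $V$, we have $\xi_K=O(\sqrt t)$. Also $\dot\eta=\sigma_2r\in L^2$. Lemma \ref{average} applies to the pair $\xi_K$, $A_K^\top\eta$. Since $A_K^\top\Pi=0$ and $A_K^\top$ is injective on the range of $I-\Pi$, we get
\begin{equation}\label{normal}
\frac1t\int_{t_0}^t\|\eta-\Pi\eta\|^2\to0 .
\end{equation}

\emph{Step 2: the component tangent to $\cY^*$.} Let $\Gamma=(\Pi\eta)^\top A\xi=(\Pi\eta)^\top A_N\xi_N$. By (R4), all $v_i$ with $i\in N$ have the exact order $t^{-\beta}$. Since $\beta p/2\le1$, \eqref{sizes} gives
\[
|\Gamma|\le Ct\sqrt{D_J},\qquad \|x_N-v_N\|\,\|\xi_N\|\le CD_J .
\]
By \eqref{proj}, $\Pi\dot\eta=\sigma_2\Pi A_N(x_N-v_N)$. With \eqref{xidot} this yields
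\begin{align*}
\dot\Gamma&\ge(A^\top\Pi\eta)^\top A^\top\eta-CD_J-o(1)\\
&\ge\tfrac12\|A^\top\eta\|^2-C\|\eta-\Pi\eta\|^2-CD_J-o(1).
\end{align*}
By Lemma \ref{potential}, $D_J/t\in L^1$. Hence $\frac1t\int_{t_0}^tD_J\to0$, and $D_J(t_j)\to0$ for some sequence $t_j\to\infty$. In particular $\Gamma(t_j)/t_j\to0$. Integrating the last inequality up to $t_j$ and using \eqref{normal}, we find
\[
\frac1{t_j}\int_{t_0}^{t_j}\big(\|A^\top\eta\|^2+D_J\big)\to0 .
\]
So there are times $t'_j\to\infty$ with $\eta(t'_j)\to0$ and $D_J(t'_j)\to0$.

\emph{Step 3: convergence.} After passing to a subsequence, $x(t'_j)\to\bar x\in\cX^\circ$ by Theorem \ref{cluster}. Let $\bar V$ be the function \eqref{V} with $\bar x$ in place of $x^*$. It has the same $D_J$ and the same $\hat y$, so $\bar V(t'_j)\to0$. By Lemma \ref{potential}, $\bar V$ has a limit, and this limit must be $0$. Thus $y\to y^c$, $x\to\bar x$ and $z\to z^c$. Moreover $q_i\to1$ for $i\in J$, so $t^\beta x_N\to d^c_N$ by (R4). These conclusions are unaffected by a translation of time.
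\end{proof}

Both constructions below use the subspaces
\[
\cE=\{d\in\ker A\mid d_J=0,\ d^\top\nabla f\equiv0\},\qquad \cM=\ker A\cap\cE^\perp .
\]
We have $\ker A=\cE\oplus\cM$, and $f$ is invariant under translations in $\cE$. Hence the independence of $x^*$ required in (R2) holds as soon as $\cX^*-\cX^*\subseteq\cE$.

The first construction is a weighted central path whose weights are its own decay exponents. Tame geometry has been applied to central paths before; see Gra\~na Drummond and Peterzil \cite{GP}. We need the Puiseux lemma \cite{vdD,vdDM}: if the graph of a function $\phi:(0,1)\to\R$ is a projection of a bounded semianalytic set, then for small $\omega>0$ the value $\phi(\omega)$ is given by a convergent power series in $\omega^{1/l}$, for some integer $l\ge1$.

\begin{lemma}\label{analytic}
If $\gamma=1$, $\cP^{++}\ne\emptyset$, and $f$ is real analytic on $\R^n$, then a reference path exists.
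\end{lemma}

\begin{proof}
If $f$ is constant on a nontrivial segment with direction $d$, then it is constant on the whole line. The gradient inequality at an arbitrary point then forces $d^\top\nabla f\equiv0$. In particular $\cX^*-\cX^*\subseteq\cE$.

Fix $x^*\in\cX^\circ$ and let $\mathcal C=\{v\in\cM\mid v_J\ge0\}$. If $v\in\mathcal C$ and $f(x^*+v)\le f^*$, then $x^*+\lambda v\in\cX^*$ for small $\lambda>0$, so $v\in\cE\cap\cM=\{0\}$. Thus $f(x^*+v)-f^*$ is positive on $\mathcal C\setminus\{0\}$. By convexity it grows at least linearly at infinity on $\mathcal C$.

For weights $\theta_i>0$, $i\in J$, and for $t\ge1$, consider
\[
\min\Big\{f(x^*+v)-\frac1t\sum_{i\in J}\theta_i\ln v_i\ \Big|\ v\in\cM,\ v_J>0\Big\}.
\]
The projection of $d^0$ onto $\cM$ is feasible, and linear growth gives a minimizer. Two minimizers have the same $v_J$, and $f(x^*+\cdot)$ is constant between them. Their difference lies in $\cE\cap\cM$, so the minimizer $v=v^\theta(t)$ is unique.

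Put $\hat z_B=0$ and $\hat z_i=\theta_i/(tv_i)$ for $i\in J$. The vector $\hat z-\nabla f(x^*+v)$ is orthogonal to $\cM$ and to $\cE$. Hence there is a unique $\hat y$ with
\begin{equation}\label{cp}
\hat z=\nabla f(x^*+v)+A^\top\hat y,\qquad\text{and therefore}\qquad v^\top\nabla f(x^*+v)=\frac1t\sum_{i\in J}\theta_i .
\end{equation}
It follows that $f(x^*+v)-f^*\le C/t$. So $v$ is bounded and tends to $0$.

The set $\{(\omega,v^\theta(1/\omega))\mid0<\omega<1\}$ is bounded. It is semianalytic, because it is described by the optimality conditions with denominators cleared. By the Puiseux lemma, $v^\theta(t)$ is a convergent power series in some $t^{-1/l}$ for large $t$. Thus $\dot v\in L^1$, and for $i\in J$ there are $c_i,\alpha_i>0$ with
\begin{equation}\label{puiseux}
v_i\sim c_it^{-\alpha_i},\qquad -t\dot v_i/v_i=\alpha_i+O(t^{-1/l}).
\end{equation}

The exponents $\alpha_i$ do not depend on $\theta$. Indeed, let $v'$ correspond to weights $\theta'$. Monotonicity of $\nabla f$ and \eqref{cp} give $\sum_{i\in J}(v_i-v_i')(\theta_i/v_i-\theta'_i/v'_i)\ge0$, that is,
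\[
\sum_{i\in J}\Big(\theta_i\frac{v_i'}{v_i}+\theta_i'\frac{v_i}{v_i'}\Big)\le\sum_{i\in J}(\theta_i+\theta'_i).
\]
So $v_i/v'_i$ is bounded above and away from zero. We may therefore choose $\theta_i=\alpha_i$, and we set $\check v=v$. Then (R2) holds. So does (R3) for large $t$, because by \eqref{puiseux}
\[
v_i(\hat z_i-\dot{\hat w}_i)=\frac{\alpha_i}t+\frac{\dot v_i}{v_i}=O(t^{-1-1/l}).
\]

Next, $(d^0_J)^\top\hat z_J=(d^0)^\top\nabla f(x^*+v)$ is bounded, so $\hat z$ is bounded. Hence $\hat z$ and $\hat y$ are also convergent power series in $t^{-1/l}$. Thus $\dot{\hat y}\in L^1$, and $\hat y$ tends to some $\bar y\in\cY^*$. By \eqref{dg}, monotonicity and \eqref{cp},
\begin{equation}\label{gap}
0\le(z^c_N)^\top v_N=v^\top g^*\le v^\top\nabla f(x^*+v)\le C/t .
\end{equation}
For $i\in N$, the product $tv_i$ is bounded above by \eqref{gap}, and bounded away from zero because $\hat z_i$ is bounded. So $\alpha_i=1$, $\zeta(\bar y)_i>0$ and $tv_i\to1/\zeta(\bar y)_i$. By \eqref{proj}, $\Pi A_N(tv_N)=0$. In the limit, $\bar y$ satisfies \eqref{centercond}. Hence $\bar y=y^c$ and $tv_N\to d^c_N$.

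Finally, Lemma \ref{basic} and \eqref{gap} give
\[
(d^1_T)^\top\hat z_T=(d^1)^\top(\nabla f(x^*+v)-g^*)=O(t^{-1/2}).
\]
Thus $1/v_i=t\hat z_i/\alpha_i=O(\sqrt t)$ for $i\in T$. This completes the verification of (R1) and (R4).
\end{proof}

The second construction works for all powers. It uses the following second-order condition.
\begin{itemize}
\item[(SO)] There is $x^*\in\cX^\circ$ such that every $d$ with
\[
Ad=0,\qquad d_J\ge0,\qquad d^\top\nabla f(x^*)=0,\qquad d^\top\nabla^2f(x^*)d=0
\]
satisfies $\nabla^2f(x)d=0$ for all $x\in\R^n$.
\end{itemize}
Condition (SO) holds if the null space of $\nabla^2f(x)$ does not depend on $x$. Hypotheses of this kind are familiar in the analysis of affine scaling \cite{MW}. Examples are linear and convex quadratic functions, and $f(x)=g(Mx)+a^\top x$ with $\nabla^2g\succ0$. Condition (SO) also holds under the usual second-order sufficient condition, since then only $d=0$ qualifies.

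\begin{lemma}\label{second}
If $\gamma\ge1$, $\cP^{++}\ne\emptyset$, and {\rm(SO)} holds, then \eqref{rec} holds and a reference path exists.
\end{lemma}

\begin{proof}
Let $x^*$ be as in (SO) and $H=\nabla^2f(x^*)$. A direction $d$ as in (SO) has $d^\top\nabla f\equiv0$. Then $x^*+\lambda d$ is optimal for small $\lambda>0$, so $d_J=0$ and $d\in\cE$. Every $d\in\cX^*-x^*$ is such a direction. Therefore $\cX^*-\cX^*\subseteq\cE$, and \eqref{rec} holds. With \eqref{dg} we also obtain
\begin{equation}\label{copos}
d^\top Hd>0\qquad\text{for all }d\in\cM\setminus\{0\}\text{ with }d_N=0,\ d_T\ge0 .
\end{equation}

\emph{Step 1: reduction to the components in $J$.} Let
\[
\cM_1=\{d\in\cM\mid d_J=0\},\qquad \cM'=\{d\in\cM\mid Hd\perp\cM_1\}.
\]
By \eqref{copos}, $H$ is positive definite on $\cM_1$. Hence $\ker A=\cE\oplus\cM_1\oplus\cM'$, and $d\mapsto d_J$ is injective on $\cM'$. Since $g^*\perp\cM_1$, the implicit function theorem gives a $C^1$ map $\pi$ from a neighborhood of $0$ in $\cM'$ to $\cM_1$ with
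\[
\nabla f(x^*+u+\pi(u))\perp\cM_1,\qquad \pi(0)=0,\qquad D\pi(0)=0 .
\]
The map $e(u)=\nabla f(x^*+u+\pi(u))-g^*$ is $C^1$, and $e(u)=Hu+o(\|u\|)$.

For an index set $I$, let $W_I(u)$ be the diagonal matrix with entries $u_i^{-p}$ for $i\in I$ and $0$ otherwise. We shall find $u(t)\in\cM'$ with $u_J>0$ such that
\begin{equation}\label{reduced}
\hat z:=-W_J(u)\dot u\qquad\text{satisfies}\qquad \hat z-z^c-e(u)\perp\cM' .
\end{equation}
The vector $\hat z-z^c-e(u)$ is always orthogonal to $\cE$ and $\cM_1$. Under \eqref{reduced} it therefore equals $A^\top(\hat y-y^c)$ for a unique $\hat y$. With $v=\check v=u+\pi(u)$, we then have (R2), $v_J=u_J$, and $\hat z_J=\dot{\hat w}_J$.

\emph{Step 2: rescaling.} Let $\cM_2=\{d\in\cM'\mid d_N=0\}$, and let $\cM_3$ be a complement of $\cM_2$ in $\cM'$. Denote the orthogonal projectors onto these spaces by $\Pi_2,\Pi_3$. (If one of the spaces is $\{0\}$, its equation below is void.) Put $\tau=\ln t$, $\epsilon=t^{-1/p}$ and $\kappa=t^{1/p-\beta}$. Both $\epsilon$ and $\kappa$ decay exponentially in $\tau$. With primes denoting $d/d\tau$, write
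\[
u=\epsilon(a+\kappa k),\quad a\in\cM_2,\ k\in\cM_3,\qquad
\tilde a=\frac ap-a',\quad \tilde k=\beta k-k',\quad \tilde e=\frac{e(u)}\epsilon .
\]
Then $-t\dot u=\epsilon(\tilde a+\kappa\tilde k)$ and
\begin{equation}\label{zhat}
\hat z=\epsilon Z+W_N(k)\tilde k,\qquad\text{where }Z=W_T(a+\kappa k)(\tilde a+\kappa\tilde k).
\end{equation}
Since $\Pi_2$ annihilates vectors supported in $N$, condition \eqref{reduced} becomes
\begin{equation}\label{system}
\Pi_2Z=\Pi_2\tilde e,\qquad \Pi_3W_N(k)\tilde k=\Pi_3z^c+\epsilon\,\Pi_3(\tilde e-Z).
\end{equation}
This is a linear system for $(\tilde a,\tilde k)$. At $\epsilon=\kappa=0$ it is block diagonal, with blocks
\[
G_2(a)=\Pi_2W_T(a)|_{\cM_2},\qquad G_3(k)=\Pi_3W_N(k)|_{\cM_3}.
\]
When $a_T>0$ and $k_N>0$ these blocks are positive definite, because $d\mapsto d_T$ is injective on $\cM_2$ and $d\mapsto d_N$ is injective on $\cM_3$.

On compact subsets of $\{a_T>0,\ k_N>0\}$ and for large $\tau$, system \eqref{system} thus determines $(\tilde a,\tilde k)$ as a smooth function of $(a,k,\epsilon,\kappa,\tilde e)$. Also $\tilde e=Ha+o(1)$ uniformly on such sets. Hence \eqref{system} is an ODE system with $C^1$ right-hand side, of the form
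\begin{equation}\label{limit}
a'=-G_2(a)^{-1}\nabla\Phi_2(a)+o(1),\qquad k'=-G_3(k)^{-1}\nabla\Phi_3(k)+O(\epsilon).
\end{equation}
Here the gradients are taken in $\cM_2$ and $\cM_3$, and
\[
\Phi_2(a)=\frac12a^\top Ha+\frac{p-1}p\sum_{i\in T}h(a_i),\qquad \Phi_3(k)=k^\top z^c+\sum_{i\in N}h(k_i),
\]
with $h(\lambda)=-\ln\lambda$ if $p=2$ and $h(\lambda)=\beta\lambda^{2-p}/(p-2)$ if $p>2$.

\emph{Step 3: a convergent solution.} Both $\Phi_2$ and $\Phi_3$ have positive definite Hessians. The domain of $\Phi_2$ contains the $\cM'$-component of $d^1$. By \eqref{copos}, $\Phi_2$ tends to $+\infty$ at infinity, and it also does so at the boundary of its domain. So it has a minimizer $a^*$ with $a^*_T>0$. The $\cM_3$-component $k^*$ of $d^c$ satisfies $\beta(k^*_N)^{1-p}=z^c_N$, so it minimizes $\Phi_3$.

Let $R_2=(a-a^*)^\top G_2(a^*)(a-a^*)$ and $R_3=(k-k^*)^\top G_3(k^*)(k-k^*)$. Linearization of \eqref{limit} gives $c_0,R_0>0$ such that, uniformly on $\{R_2\le R_0,\ R_3\le R_0\}$,
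\[
R_2'\le-c_0R_2+o(1),\qquad R_3'\le-c_0R_3+C\epsilon .
\]
The solution that starts at $(a^*,k^*)$ at a sufficiently large time therefore stays in this set and converges to $(a^*,k^*)$. Moreover $k-k^*$ decays exponentially in $\tau$. By \eqref{limit}, so does $k'$, and $a'\to0$.

\emph{Step 4: verification.} We have $\tilde a\to a^*/p$ and $\tilde k\to\beta k^*$. So $-t\dot v_i/v_i$ tends to $1/p$ for $i\in T$ and to $\beta$ for $i\in N$. Also $t^{1/p}v_T\to a^*_T$ and $t^\beta v_N\to d^c_N$. This gives (R3) and (R4) for large $t$. Furthermore $v\to0$ and $\dot v=O(t^{-1-1/p})$. By \eqref{zhat}, $\hat z\to z^c$, so $\hat y\to y^c$.

It remains to show that $\dot{\hat y}\in L^1$. The derivative $\tilde e'=\tilde e/p-De(u)(\tilde a+\kappa\tilde k)$ is bounded. Hence $\tilde a$, $\tilde k$ and $Z$ are $C^1$ with bounded derivatives. It follows that $(\epsilon Z)'$ and $(\epsilon\tilde e)'$ are $O(\epsilon)$. The second equation of \eqref{system} then gives $\tilde k'=O(\|k'\|+\epsilon)$. By \eqref{zhat}, $\hat z'$ decays exponentially in $\tau$, and so does $\hat y'$. This proves (R1).
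\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\sigma_1,\sigma_2>0$ and $(x^0,y^0)\in\R^n_{s++}\times\R^m$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $\frac12\le\gamma<1$.
\item[(b)] $\gamma=1$, $\cP^{++}\ne\emptyset$, and $f$ is real analytic on $\R^n$.
\item[(c)] $1\le\gamma<\frac32$, $\cP^{++}\ne\emptyset$, a strictly complementary pair exists, and $\cX^*$ is bounded if $\gamma>1$.
\item[(d)] $\gamma\ge1$, $\cP^{++}\ne\emptyset$, and {\rm(SO)} holds.
\end{itemize}
Then the solution of \eqref{ode} exists on $[t_0,\infty)$, $x(t)$ converges to an optimal solution of \eqref{P} that lies in $\cX^\circ$, and $(y(t),z(t)_S)$ converges to an optimal solution of \eqref{D}. In cases {\rm(b)--(d)}, the limit of $y(t)$ is the $\gamma$-center $y^c$, and
\[
\lim_{t\to\infty}(2\gamma-1)\,t\,x_i(t)^{2\gamma-1}=\frac1{z^c_i}\qquad(i\in N).
\]
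\end{theorem}

\begin{proof}
(a) By Theorem \ref{known}, only the dual assertion needs proof. Choose $y^*\in\cY^*$ with $\zeta(y^*)_N>0$. Integrating \eqref{V1} and using Lemma \ref{basic}(ii), we get
\[
\nabla f(x)-g^*\in L^2,\qquad r\in L^2,\qquad x_N\in L^1 .
\]
By \eqref{proj}, $\Pi\dot y=\sigma_2\Pi A_Nx_N\in L^1$, so $\Pi y$ converges.

Since $x$ converges to a point of $\cX^\circ$, $w_B$ is bounded and $w_J$ is bounded below. By \eqref{wdot} and Lemma \ref{basic}(i),
\[
\frac d{dt}(d^1)^\top w=(d^1)^\top(\nabla f(x)-g^*)\in L^2 .
\]
Thus $(d^1)^\top w=O(\sqrt t)$. As $d^1_N=0$ and $d^1_T>0$, it follows that $w_K=O(\sqrt t)$. We also have $\dot w=\zeta(y)+o(1)$ and $\zeta(y)_K=A_K^\top(y-y^*)$. Lemma \ref{average}, applied to $w_K$ and $A_K^\top(y-y^*)$, shows that the time average of $\|(I-\Pi)(y-y^*)\|^2$ tends to $0$. With $\bar y=(I-\Pi)y^*+\lim_{t\to\infty}\Pi y(t)$, we obtain
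\begin{equation}\label{mean}
\frac1t\int_{t_0}^t\|y-\bar y\|^2\to0 .
\end{equation}
Consequently $w(t)/t\to\zeta(\bar y)$. The bounds on $w_B$ and $w_J$ now give $\zeta(\bar y)_B=0$ and $\zeta(\bar y)_J\ge0$, so $\bar y\in\cY^*$. By Theorem \ref{known}, $\|y(t)-\bar y\|$ has a limit, and by \eqref{mean} this limit is $0$. Hence $y\to\bar y$ and $z\to\zeta(\bar y)$.

(b) Combine Lemma \ref{analytic} and Theorem \ref{compare}.

(c) Here $T=\emptyset$ and \eqref{rec} holds. Take $v=t^{-\beta}d^c$, $\check v=0$ and $\hat y=y^c$. Then $\hat z=z^c$ and $\hat w_N=tz^c_N$, so (R2)--(R4) hold. Property (R1) holds because $\gamma<\frac32$ means $\beta>\frac12$, that is, $t^{-\beta}\in L^2$. Theorem \ref{compare} applies.

(d) Combine Lemma \ref{second} and Theorem \ref{compare}.
\end{proof}

The proof of (a) uses the smoothness of $f$ only on $\R^n_{s+}$, so (a) holds under exactly the standing assumptions of \cite{QLS}.

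\section{Examples}

We begin with the second test problem of \cite[Section 5]{QLS}:
\[
\min\ \tfrac1{24}\|x+\mathbf 1\|^4+\mathbf 1^\top x\qquad{\rm s.t.}\quad x_1+x_3=1,\quad x_2+2x_3=2,\quad x\ge0,
\]
where $\mathbf 1=(1,1,1)^\top$. Its solution is $(0,0,1)^\top$, and the optimal dual slacks are the $z\ge0$ with $z_1+2z_2=3$ and $z_3=0$. The Hessian is positive definite at the solution, so Theorem \ref{main} covers every $\gamma\ge\frac12$. For $\gamma=1$, every trajectory satisfies
\[
y(t)\to(-\tfrac12,-\tfrac54)^\top,\qquad z(t)\to(\tfrac32,\tfrac34,0)^\top,\qquad tx_1(t)\to\tfrac23,\qquad tx_2(t)\to\tfrac43 .
\]

The next two results show that the restrictions in Theorem \ref{main} are needed. First, for $\gamma\ge1$ every problem without an interior feasible point is a counterexample.

\begin{theorem}\label{slater}
If $\gamma\ge1$ and $\cP^{++}=\emptyset$, then every maximal solution of \eqref{ode} is unbounded.
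\end{theorem}

\begin{proof}
Apply the Goldman--Tucker theorem to the zero objective on $\cP^+$. It gives $\tilde x\in\cP^+$ and $\tilde y$ such that $a=A^\top\tilde y$ is nonnegative and supported in $S$, with $a^\top\tilde x=0$ and $\tilde x_S+a_S>0$. Then $b^\top\tilde y=0$. Since $\tilde x\notin\cP^{++}$, some $a_i$ is positive, and
\[
\frac d{dt}\tilde y^\top y=\sigma_2a^\top x\ge\sigma_2a_ix_i .
\]
A bounded solution would be global, and \eqref{wdot} would give $w_i=O(t)$. Then $x_i\ge t^{-\beta}/C$ for large $t$. As $\beta\le1$, this forces $\tilde y^\top y\to\infty$, a contradiction.
\end{proof}

\begin{theorem}\label{sharp}
There are two instances of \eqref{P}, each with a convex $C^2$ objective on $\R^3$, a bounded optimal set and $\cP^{++}\ne\emptyset$, and there is an initial point, such that the following hold.
\begin{itemize}
\item[(i)] In the first instance, $x(t)$ fails to converge for every $\gamma\ge1$.
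\item[(ii)] The second instance has a strictly complementary pair, and $x(t)$ fails to converge for every $\gamma\ge\frac32$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $x=(\xi,u,x_3)$, with the constraints $\xi\ge0$ and $x_3=0$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-3,3]$ and to $0$ outside $[-4,4]$. For $0<|\xi|<\frac12$ put
\[
\ell=\ln\frac1{|\xi|},\qquad \nu=\ln\ell,\qquad \rho=\chi(16\xi)\frac{\xi}{\sqrt\ell},\qquad
R(\xi,u)=\chi(u)\,\rho^2\,(u-\sin\nu)^2,
\]
and put $\rho=R=0$ for all other $\xi$. For $i+j\le2$ we have $\partial_\xi^i\partial_u^jR=O(|\xi|^{2-i}/\ell)$ as $\xi\to0$, uniformly in $u$. So $R$ is a nonnegative $C^2$ function with compact support. For $a\in\{0,1\}$ and small $\varepsilon>0$, define
\[
f=a\xi+\xi^2+\max\{|u|-2,0\}^3+\varepsilon R(\xi,u).
\]

We check convexity in $(\xi,u)$. For $|u|\ge3$ the Hessian of $f-\varepsilon R$ is at least $2I$, so that of $f$ is positive definite for small $\varepsilon$. For $|u|\le3$ we have $R_{uu}=2\rho^2$ and $|R_{\xi u}|\le C|\rho|$, because $\rho$ and $\rho\sin\nu$ have bounded derivatives. Thus, for small $\varepsilon$,
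\[
f_{\xi\xi}\ge1,\qquad f_{uu}\ge2\varepsilon\rho^2,\qquad f_{\xi u}^2\le C^2\varepsilon^2\rho^2\le f_{\xi\xi}f_{uu}.
\]
Hence $f$ is convex. The optimal set is $\{0\}\times[-2,2]\times\{0\}$, and $g^*=(a,0,0)^\top$. A strictly complementary pair exists when $a=1$.

Start from $x^0=(\frac18,0,0)^\top$ and $y^0=0$. Then $x_3$ and $y$ remain $0$. In the region $0<\xi\le\frac18$, $|u|\le2$, and for small $\varepsilon$,
\[
\dot\xi=-\xi^pf_\xi,\qquad a+\xi\le f_\xi\le a+3\xi,\qquad \dot u=-\frac{2\varepsilon\xi^2}{\ell}(u-\sin\nu).
\]
So $|u|\le1$ at all times, the solution is global, and $\xi$ decreases to $0$. Therefore $\nu$ increases to $\infty$, with $\dot\nu=\xi^{p-1}f_\xi/\ell$, and
\[
\frac{du}{d\nu}=-\Lambda\,(u-\sin\nu),\qquad \Lambda=\frac{2\varepsilon\,\xi^{3-p}}{f_\xi}.
\]
We have $\Lambda\ge2\varepsilon/3$ if $a=0$ and $p\ge2$, and also if $a=1$ and $p\ge3$.

Suppose that $u$ converges to a nonpositive limit. Then $du/d\nu\ge\varepsilon/6$ whenever $\nu$ is large and $\sin\nu\ge\frac12$. So $u$ increases by a fixed amount on each of infinitely many disjoint intervals, which contradicts convergence. A positive limit is excluded in the same way, using $\sin\nu\le-\frac12$. The choices $a=0$ and $a=1$ prove (i) and (ii).
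\end{proof}

\section{Further discussion}

The selection of the dual limit changes at $\gamma=1$. Let $\gamma<1$, $x^*\in\cX^*$, and $y^0=y^*\in\cY^*$. Since $V_1$ is nonincreasing,
\[
\|y(t)-y^*\|^2\le2\sigma_2\sum_iD_i(x^*_i,x^0_i),
\]
and the right-hand side tends to $0$ as $x^0\to x^*$. The dual limits reached from different initial points are therefore dense in $\cY^*$. In cases (b)--(d) of Theorem \ref{main}, all initial points lead to the single limit $y^c$.

In cases (b) and (d), the primal limit $\bar x$ can be identified as well. By \eqref{wdot}, $d^\top w$ is constant for every $d\in\cE$, and $\cX^*-\bar x\subseteq\cE$. Thus
\[
\sum_{i\in B}(x_i-\bar x_i)\big(w_i(x^0)-w_i(\bar x)\big)=0\qquad(x\in\cX^*).
\]
This is the optimality condition for minimizing the strictly convex function $\sum_{i\in B}D_i(x_i,x_i^0)$ over $\cX^\circ$. So $\bar x$ is the Bregman projection of $x^0$ onto the optimal set in the components $B$. In particular, it does not depend on $y^0$, $\sigma_1$ or $\sigma_2$.

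\section{Concluding remarks}

In the range $\frac12\le\gamma<1$ considered in \cite{QLS}, the matrix-free trajectory converges to a primal-dual optimal pair on every solvable problem, and no larger power has this property. A potential function with a moving reference point extends convergence to affine scaling and to higher powers, where the multiplier selects a center of the dual optimal set. For solvable convex quadratic programs, Theorems \ref{main} and \ref{slater} settle all powers $\gamma\ge\frac12$: the trajectory converges if and only if $\gamma<1$ or $\cP^{++}\ne\emptyset$.

Two questions remain open. One is whether case (b) extends to analytic objectives with $\gamma>1$. The other is whether, for $\gamma\ge1$ and $\cP^{++}\ne\emptyset$, the multiplier alone converges for every convex $C^2$ objective with a bounded optimal set. In Theorem \ref{sharp} it is only the primal part that fails to converge.

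\end{document}
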